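\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
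\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{A sharp error estimate for the semi-Lagrangian approximation of zero-sum impulse games with bounded Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
We study the double-obstacle quasi-variational inequality of a finite horizon zero-sum game in which both players act by impulses, and the semi-Lagrangian explicit-impulse scheme that El Asri and Zolome proposed for it. The coefficients and rewards are bounded and Lipschitz, and the diffusion may degenerate. The costs are Lipschitz in the impulse, $\frac12$-H\"older in time, and satisfy either the usual triangle condition or one of two separation conditions. We prove that on the whole one-dimensional lattice the uniform error is at most $C(\sqrt h+\sqrt{\Delta x})$, with no relation between the time step $h$ and the space step $\Delta x$, and that both exponents are optimal. The order $\frac12$ in time holds in every dimension. For coercive costs in dimension one, a weighted estimate holds on finite grids. The result covers the costs $k_i+\lambda_i|\xi|$ on $\R^d$ whenever $(k_1,\lambda_1)\ne(k_2,\lambda_2)$. In the remaining case the equation can have a continuum of solutions.
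\end{abstract}
\hrule

\section{Introduction}

In a zero-sum impulse game, two opponents displace a diffusion at times of their choice, and each pays the other for every intervention. Cosso \cite{Cosso} and El Asri \& Mazid \cite{EM} characterized the value as a viscosity solution under a triangle condition linking the two costs. Perninge \cite{Per} treated state-dependent costs under a no-free-loop condition. The value is rarely explicit, so one needs to know how accurately it can be computed.

\medskip
\noindent\textit{1.1. Background for the study.} The Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation of the game is
\begin{equation}\label{HJBI}
\begin{cases}
\max\big\{\min\big[-\partial_tV-\cL V-f,\;V-H^c_tV\big],\;V-H^\chi_tV\big\}=0&\text{on }[0,T)\times\R^d,\\
V(T,\cdot)=g,
\end{cases}
\end{equation}
where $\cL V=b\cdot\nabla V+\frac12\tr(\sigma\sigma^*D^2V)$ and
\[
H^c_t\phi(x)=\sup_{\xi\in\cU}[\phi(x+\xi)-c(t,\xi)],\qquad H^\chi_t\phi(x)=\inf_{\eta\in\cV}[\phi(x+\eta)+\chi(t,\eta)].
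\]
El Asri \& Zolome \cite{EZ} adapted to \eqref{HJBI}, for $d=1$, the one-player scheme studied by Azimzadeh, Bayraktar \& Labahn \cite{ABL}. Their main result is locally uniform convergence. It follows the method of Barles \& Souganidis \cite{BS}, which gives no rate.

Rates are known for neighbouring problems. For implicit finite differences, Krylov \cite{K05} obtained $h^{1/4}+\Delta x^{1/2}$ for Bellman equations whose coefficients are Lipschitz in space and $\frac12$-H\"older in time. Gy\"ongy \& \v Si\v ska \cite{GS} extended this to optimal stopping. Games with prescribed obstacles were studied by Bonnans, Maroso \& Zidani \cite{BMZ06}, Jakobsen \cite{J} and Kifer \cite{Kif}. Lee \& Park \cite{LP} recently reached order $\frac12$ for a penalized time discretization with two prescribed, piecewise smooth obstacles. For impulse control by one player, error bounds are due to Bonnans, Maroso \& Zidani \cite{BMZ07} and, for penalization, to Reisinger \& Zhang \cite{RZ}. These last two works use the convexity of the equation. Equation \eqref{HJBI} is neither convex nor concave, both of its obstacles depend on the solution, and we know of no earlier error estimate for a scheme approximating it.

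\medskip
\noindent\textit{1.2. Contribution.} Suppose that the coefficients and rewards are bounded and Lipschitz, and that the costs satisfy Assumptions \ref{A1} and \ref{A2} below, which allow the triangle condition of \cite{EZ}. We prove that the scheme of \cite{EZ} on the whole lattice satisfies
\[
\sup_{n,x}|V^n(x)-V(t_n,x)|\le C\big(\sqrt h+\sqrt{\Delta x}\big).
\]
This is Theorem \ref{main}. Neither exponent can be improved (Proposition \ref{sharp}). In dimension $d$, the same bound holds when $\sigma\sigma^*$ decomposes along fixed lattice directions, and for general $\sigma$ a wide stencil gives $\sqrt h+\Delta x^{1/3}$.

The costs $k_i+\lambda_i|\xi|$ of the exchange rate model in \cite{EZ} violate the triangle condition as soon as $\lambda_1+\lambda_2>0$. Our result covers them unless the two players have identical costs, in which case uniqueness can fail (Proposition \ref{affine}). For coercive costs we also treat finite grids in dimension one (Corollary \ref{finite}), and we show that Assumption \ref{A2} can be dropped after averaging over the fixed costs (Proposition \ref{average}). Unlike \cite{EZ}, we do not allow coefficients of linear growth, nor finite grids with bounded costs. In both situations the scheme can fail to converge (Remark \ref{fail}).

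The proof has two main ingredients. With one player, strict supersolutions are obtained by convex combination (Ishii \cite{I}). Here we obtain them from a function that counts consecutive nearly optimal impulses, in the spirit of Conley's Lyapunov functions. The second ingredient is a linear corrector for the implicit time step, which gives $h^{1/2}$ where regularization alone gives $h^{1/4}$. It uses Carr's reading of an implicit step as an exponential time \cite{Carr} and a Gaussian integration by parts of Bismut type. In space we use a version of Krylov's shaking of the coefficients \cite{K00}.

\medskip
\noindent\textit{1.3. Organization of the paper.} Section \ref{S2} contains the assumptions and the stability theory of \eqref{HJBI}. Section \ref{S3} describes the scheme and proves the error estimate. Section \ref{S4} examines its sharpness and its hypotheses, and Section \ref{S5} concludes.

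\section{Assumptions and formulation of the problem}\label{S2}

\subsection{The two player impulse game}

Let $W$ be a $d$-dimensional Brownian motion. Between interventions the state follows
\[
dX_r=b(r,X_r)\,dr+\sigma(r,X_r)\,dW_r,
\]
and $X^{s,x}$ denotes the solution started from $x$ at time $s$. Player I maximizes the running reward $f$ plus the terminal reward $g$, and pays $c(t,\xi)$ for an impulse $\xi\in\cU$. Player II minimizes, and pays $\chi(t,\eta)$ for $\eta\in\cV$. The sets $\cU,\cV\subset\R^d$ are closed convex cones.

\begin{ass}\label{A1}
$[\mathbf H_{b,\sigma,f}]$ The functions $b,\sigma,f,g$ are bounded, and Lipschitz in all their variables.

\noindent$[\mathbf H_{c,\chi}]$ We have $c,\chi\ge k>0$. Both costs are uniformly Lipschitz in the impulse and uniformly $\frac12$-H\"older in $t$.

\noindent$[\mathbf H_g]$ We have $H^c_Tg\le g\le H^\chi_Tg$.
\end{ass}

\begin{ass}\label{A2}
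For some $\gamma>0$, one of the following holds for all values of the arguments.
\begin{enumerate}[(A)]
\item $\cV\subset\cU$, and
\begin{gather*}
\chi(t,\eta_1+\eta_2)\le\chi(t,\eta_1)+\chi(t,\eta_2)-\gamma,\\
c(t,\xi_1+\eta+\xi_2)\le c(t,\xi_1)-\chi(t,\eta)+c(t,\xi_2)-\gamma.
\end{gather*}
\item $\cU=\cV=\R^d$ and $|c(t,\xi)-\chi(t,-\xi)|\ge\gamma$.
\item $\cU=\cV=\R^d$, the gradients of $c$ and $\chi$ in the impulse exist and are uniformly continuous on $[0,T]\times\{|\xi|\ge r\}$ for every $r>0$, and $|\nabla c(t,\xi)+\nabla\chi(t',\eta)|\ge\gamma$ for $\xi,\eta\ne0$.
\end{enumerate}
\end{ass}

Condition (A) is the triangle condition of \cite{Cosso,EZ}. There $\gamma$ may depend on $t$, which makes no difference here because the best $\gamma$ is continuous in $t$. Condition (C) separates the marginal costs. It allows free loops, that is, impulses with $c(t,\xi)=\chi(t,-\xi)$. All our results concern the solution of \eqref{HJBI}. For its identification with the value of the game under (A) we refer to \cite{Cosso,EM}.

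Both assumptions are in force unless we say otherwise. The letter $C$ denotes constants depending only on the data, $\|\cdot\|$ is the supremum norm, $\br\zeta=(1+|\zeta|^2)^{1/2}$ and $B=\|g\|+T\|f\|$. We extend $b$ and $\sigma$ constantly in time outside $[0,T]$.

\subsection{The HJBI quasi-variational inequality}

A \emph{solution} of \eqref{HJBI} is a bounded, uniformly continuous viscosity solution. As in \cite{EZ}, test functions enter only the differential part of the equation.

\begin{theo}\label{wp}
Under Assumptions \ref{A1} and \ref{A2}, equation \eqref{HJBI} has exactly one solution $V$. It satisfies, for some constant $L$,
\begin{equation}\label{reg}
|V|\le B,\qquad|V(t,x)-V(s,y)|\le L\big(|x-y|+|t-s|^{1/2}\big).
\end{equation}
\end{theo}

The proof is in Section \ref{CA}. Let $\cK_t$ be the set of bounded functions $\phi$ with $H^c_t\phi\le\phi\le H^\chi_t\phi$, that is,
\[
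\phi(x+\xi)-\phi(x)\le c(t,\xi),\qquad\phi(x)-\phi(x+\eta)\le\chi(t,\eta)\qquad(x\in\R^d,\ \xi\in\cU,\ \eta\in\cV).
\]
This set is convex and translation invariant. The next lemma says that the priority of player II plays no role, because translations commute. Compare \cite[Corollary 2.9]{Per}.

\begin{lem}\label{inK}
Under Assumption \ref{A1}, every solution satisfies $V(t,\cdot)\in\cK_t$.
\end{lem}

\begin{proof}
Points admitting a test function from above are dense, and so are those admitting one from below. By continuity, $\min(H^c_tV,H^\chi_tV)\le V\le H^\chi_tV$ everywhere. Fix $t$, put $q=H^c_tV-V$, and suppose $q(x)>0$. Then $V(x)=H^\chi_tV(x)$, so for any $a>0$ there is $\eta$ with $V(x+\eta)+\chi(t,\eta)\le V(x)+a$. Since $V(x+\eta+\xi)\ge V(x+\xi)-\chi(t,\eta)$ for all $\xi$, we get
\[
q(x+\eta)\ge q(x)-a,\qquad V(x+\eta)\le V(x)-k+a.
\]
Repeating this with numbers $a_j$ of sum less than $q(x)$ makes $V$ unbounded below, a contradiction.
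\end{proof}

We use one classical fact on optimal stopping. Let $w$ and $\Gamma\ge0$ be bounded and uniformly continuous, and let $-\partial_tw-\cL w-f\ge0$ in the viscosity sense on $\{\Gamma>0\}$. Then for $t<t'\le T$ and $X=X^{t,x}$,
\begin{equation}\label{OS}
w(t,x)\ge\inf_\tau\E\Big[\int_t^\tau f(r,X_r)\,dr+w(\tau,X_\tau)+\Gamma(\tau,X_\tau)\ind_{\{\tau<t'\}}\Big],
\end{equation}
where $\tau$ ranges over stopping times in $[t,t']$. The right side solves the obstacle problem with upper obstacle $w+\Gamma$ and terminal value $w(t',\cdot)$, and \eqref{OS} is the comparison principle for that problem \cite[Proposition 2.3 and Section 8]{EKPPQ}.

\subsection{Example of application: fixed plus proportional costs}

\begin{pro}\label{affine}
Let $\cU=\cV=\R^d$, $c=k_1+\lambda_1|\xi|$ and $\chi=k_2+\lambda_2|\eta|$, with $k_i>0$ and $\lambda_i\ge0$. If $(k_1,\lambda_1)\ne(k_2,\lambda_2)$, then Assumption \ref{A2} holds. Otherwise there are data satisfying Assumption \ref{A1} for which \eqref{HJBI} has a continuum of solutions.
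\end{pro}

\begin{proof}
If $\lambda_1\ne\lambda_2$, then (C) holds. If $\lambda_1=\lambda_2$ and $k_1\ne k_2$, then (B) holds.

Let now both costs equal $k+\lambda|\cdot|$. We may take $d=1$, since the example can be regarded as a function of $x_1$. Put $b=\sigma=0$, $f(x)=\max(-1,\min(x,1))$, $g=(\lambda+k/2)f$ and $\theta=T-t$. For $|a|\le\min(1,k/(4T))$, let $l^\pm=\lambda x\pm k/2+a\theta$ and
\[
V_a=\min(g+\theta f,\,l^+)\quad\text{for }x\ge0,\qquad V_a=\max(g+\theta f,\,l^-)\quad\text{for }x\le0.
\]
This function is bounded, Lipschitz and nondecreasing in $x$. It equals $g$ at $t=T$, and $g+\theta f$ near $x=0$. The function $V_a-\lambda x$ vanishes at $0$. It is concave and at most $k/2+a\theta$ for $x\ge0$, and it is convex and at least $-k/2+a\theta$ for $x\le0$. So it increases by at most $k$ over any interval, and $V_a(t,\cdot)\in\cK_t$.

We have $V_a=l^\pm$ at $x=\pm1$, so the functions $V_a$ are distinct. For $x\ge0$, the function $V_a-\theta f$ is nonincreasing in $\theta$, which gives the subsolution property. At a point with $x\ge0$ and $V_a<l^+$, we have $V_a=g+\theta f$ nearby. At a point with $x\ge0$ and $V_a=l^+$, the impulse leading to $-1$ shows that $V_a=H^\chi_tV_a$. This gives the supersolution property. The case $x\le0$ is symmetric.
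\end{proof}

\subsection{Convergence analysis}\label{CA}

Let $h=T/N\le1$ and $t_n=T-nh$. A subscript $n$ on $b,f,H^c,H^\chi$ means evaluation at $t_n$. Put $P_n\phi(x)=\E\,\phi(X^{t_n,x}_{t_{n-1}})$.

\begin{defi}
A sequence $(v_n)_{0\le n\le N}$ of bounded, uniformly continuous functions is an \emph{$\eps$-solution} if $v_0=g$, $v_n\in\cK_{t_n}$ and
\begin{equation}\label{epssol}
-\eps\big(h+P_n\ind_{D^\chi_{n-1}}\big)\le v_n-P_nv_{n-1}-hf_n\le\eps\big(h+P_n\ind_{D^c_{n-1}}\big),
\end{equation}
where $D^c_n=\{v_n-H^c_nv_n\le\eps\}$ and $D^\chi_n=\{H^\chi_nv_n-v_n\le\eps\}$. It is \emph{regular} if $(t_n,x)\mapsto v_n(x)$ satisfies \eqref{reg}, with the constant $L\ge\max(1,\operatorname{Lip}f)$ fixed by Lemma \ref{split}.
\end{defi}

An $\eps$-solution is also an $\eps'$-solution for $\eps'>\eps$. To construct one, put $\cM^c_t=\sup_{j\ge0}(H^c_t)^j$ and $\cM^\chi_t=\inf_{j\ge0}(H^\chi_t)^j$, and define
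\[
U^h_0=g,\qquad U^h_n=\cM^\chi_{t_n}\cM^c_{t_n}\big(P_nU^h_{n-1}+hf_n\big).
\]

\begin{lem}\label{split}
Under Assumption \ref{A1} there are $L$ and $C$ such that $(U^h_n)_n$ and $(U^{h/2}_{2n})_n$ are regular $C\sqrt h$-solutions.
\end{lem}

\begin{proof}
Both operators $\cM$ are monotone, commute with translations and with the addition of constants, and fix the elements of $\cK_t$. Hence they are nonexpansive, and they increase neither the supremum norm nor the Lipschitz constant. Moreover
\begin{equation}\label{MM}
\cM^c_t\phi=\max(\phi,H^c_t\cM^c_t\phi),\qquad\cM^\chi_t\phi=\min(\phi,H^\chi_t\cM^\chi_t\phi).
\end{equation}
The inequality $H^c_t\phi\le\phi$ survives translations, addition of constants and infima, so $\cM^\chi_t$ preserves it. Thus $U_n=U^h_n$ belongs to $\cK_{t_n}$. Also $|U_n|\le B$, and $\operatorname{Lip}U_n\le C$ because $\operatorname{Lip}P_n\phi\le e^{Ch}\operatorname{Lip}\phi$.

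Let $m<n$ and $r=\sqrt{t_m-t_n}$. Mollify $U_m$ at scale $r$ and multiply by $(1-Cr)^+$. By $[\mathbf H_{c,\chi}]$, for suitable $C$ the resulting function $\phi$ lies in $\cK_t$ for all $t\in[t_n,t_m]$. We have $\|\phi-U_m\|\le Cr$, and $\|P_j\phi-\phi\|\le Ch/r$ by It\^o's formula. Hence $\|U_j-\phi\|\le\|U_{j-1}-\phi\|+Ch/r$ for $m<j\le n$, so $\|U_n-U_m\|\le Cr$. This proves regularity.

Put $\phi_n=P_nU_{n-1}+hf_n$. Regularity gives $\|U_n-\phi_n\|\le C\sqrt h$, hence also $\|U_n-\cM^c_{t_n}\phi_n\|\le C\sqrt h$. By \eqref{MM},
\begin{equation}\label{compl}
U_n\ge\phi_n\ \text{ where }U_n<H^\chi_nU_n,\qquad U_n\le\phi_n\ \text{ where }U_n>H^c_nU_n+C\sqrt h.
\end{equation}
The gaps $H^\chi_nU_n-U_n$ and $U_n-H^c_nU_n$ are nonnegative, Lipschitz in space and $\frac12$-H\"older in time. Suppose one of them is $O(\sqrt h)$ at some point. By Markov's inequality, along the diffusion started there, it is $O(\sqrt h)$ at any given time at most $h$ later, with probability at least $\frac12$. Together with \eqref{compl}, this gives \eqref{epssol} with $\eps=C\sqrt h$. For $U^{h/2}$, compose two half steps and apply the same observation to each of the two error terms.
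\end{proof}

\begin{lem}\label{sample}
Under Assumption \ref{A1}, let $V$ be a solution. Then $(V(t_n,\cdot))_n$ is an $\eps(h)$-solution with $\eps(h)\to0$ as $h\to0$. If $V$ satisfies \eqref{reg}, one can take $\eps(h)=C\sqrt h$.
\end{lem}

\begin{proof}
Lemma \ref{inK} gives the constraint. Let $\Gamma=H^\chi_tV-V$, $t'=t_{n-1}$ and $X=X^{t_n,x}$. There is $\omega=\omega(h)>0$, tending to $0$ and equal to $C\sqrt h$ under \eqref{reg}, such that for every stopping time $\tau$ in $[t_n,t']$,
\[
\E\big[\,|V(t',X_{t'})-V(\tau,X_\tau)|+|\Gamma(t',X_{t'})-\Gamma(\tau,X_\tau)|\ \big|\ \mathcal F_\tau\big]+h\|f\|\le\omega.
\]
So the expectation in \eqref{OS}, with $w=V$, is at least
\[
P_nV(t',\cdot)(x)+hf_n(x)-Ch^{3/2}-\omega\,\mathbb P\big(\Gamma(\tau,X_\tau)\le\omega\big).
\]
By the conditional Markov inequality, the last probability is at most $2\,\mathbb P(\Gamma(t',X_{t'})\le4\omega)$. This proves the left inequality in \eqref{epssol} with $\eps=4\omega+C\sqrt h$. For the right one, apply \eqref{OS} to $-V$ and $-f$ with $\Gamma=V-H^c_tV$.
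\end{proof}

Let $v$ be a regular $\eps$-solution. A \emph{step} from $y$ at time $t_n$ is of type I or II, and has a nonnegative \emph{defect}:
\[
\begin{array}{lll}
\text{type I:}&y\to y+\xi,\ \xi\in\cU,&\text{with defect }\ c(t_n,\xi)-v_n(y+\xi)+v_n(y);\\[2pt]
\text{type II:}&y\to y+\eta,\ \eta\in\cV,&\text{with defect }\ \chi(t_n,\eta)+v_n(y+\eta)-v_n(y).
\end{array}
\]
A \emph{$\kappa$-move} is a step of defect at most $\kappa$. If $\kappa\le k/4$, a move of type I raises $v_n$ by at least $3k/4$, and a move of type II lowers it by at least $3k/4$. In particular the impulse has length at least $3k/(4L)$. In case (C), the \emph{slope} of the move is $q=\nabla c(t_n,\xi)$ for type I and $q=-\nabla\chi(t_n,\eta)$ for type II.

\begin{lem}[Counting function]\label{count}
There are $\kappa\in(0,k/4]$ and $C$ with the following property. For every regular $\eps$-solution there is a function $\psi(t,y,p)\ge0$ on $[0,T]\times\R^d\times\R^d$, of $C^2$ norm at most $C$, such that every $\kappa$-move $y\to y'$ at time $t_n$ and every $p$ satisfy
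\begin{equation}\label{drop}
\psi(t_n,y',p)\le\psi(t_n,y,p)-1,
\end{equation}
except possibly in case (C) when $|p-q|\ge\gamma/4$.
\end{lem}

\begin{proof}
\emph{Cases (A) and (B).} Let $\kappa_0=\min(\gamma,k)/4$, and consider a chain of consecutive $\kappa_0$-moves at time $t_n$. We omit $t_n$ from the costs.

Under (A), two successive moves of type II would lower $v_n$ by at least $\chi(\eta_1)+\chi(\eta_2)-2\kappa_0>\chi(\eta_1+\eta_2)$. Three successive moves of types I, II, I would raise it by at least $c(\xi_1)-\chi(\eta)+c(\xi_2)-2\kappa_0>c(\xi_1+\eta+\xi_2)$. Both contradict $v_n\in\cK_{t_n}$. So only the first and the last move can be of type II.

Under (B), $c(t,\xi)-\chi(t,-\xi)$ has constant sign. If it is positive, then $v_n(y+\xi)-v_n(y)\le\chi(-\xi)\le c(\xi)-\gamma$, and there is no move of type I. If it is negative, there is likewise no move of type II.

Since $|v_n|\le B$, in both cases the chain has fewer than $K$ moves, for an integer $K$ depending only on $B/k$. Define
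\[
\psi_n(y)=\sup\sum_{i=1}^j\Big(1-\frac K{\kappa_0}d_i\Big),
\]
where the supremum is over all chains of $j\ge0$ arbitrary steps starting from $y$, and $d_i$ are their defects. Any $K$ consecutive steps contain a defect larger than $\kappa_0$, so they contribute a negative amount. The supremum may therefore be restricted to $j<K$. Consequently $0\le\psi_n\le K$, and $\psi_n(y)$ is uniformly Lipschitz in $y$ and $\frac12$-H\"older in $t_n$.

Let $\kappa=\kappa_0/(4K)$. Placing a $\kappa$-move $y\to y'$ in front of a chain shows that $\psi_n(y)\ge\psi_n(y')+\frac34$. Interpolate $\psi_n$ linearly in time, mollify at a fixed scale that changes it by at most $\frac18$, and multiply by $2$. The result satisfies \eqref{drop} and does not depend on $p$.

\emph{Case (C).} Take $\kappa=k/4$. Interpolating and mollifying $v$ gives $\bar v$ with $|\bar v|\le B$, bounded derivatives and $|\bar v(t_n,\cdot)-v_n|\le k/8$. The ranges of $\nabla c$ and $-\nabla\chi$ are at distance at least $\gamma$. Choose a smooth $\varsigma:\R^d\to[-1,1]$ with bounded derivatives, equal to $1$ within $\gamma/4$ of the first range and to $-1$ within $\gamma/4$ of the second. Then $\psi=\frac2k\big(B-\varsigma(p)\bar v(t,y)\big)$ has the required property.
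\end{proof}

\begin{lem}[Strict supersolutions]\label{strict}
There are $\alpha\in(0,1]$, $\delta_0>0$ and $C$ such that, for every regular $\eps$-solution $v$ and every $\delta\ge\eps$, there are functions $w^\delta_n,m^\delta_n$ on $\R^d$ with the following properties.
\begin{enumerate}[(i)]
\item They are $C$-Lipschitz in $(\delta,x)$, $\ v_n\le w^\delta_n\le v_n+C\delta$, and $w^\delta_n-\eps\le m^\delta_n\le w^\delta_n$.
\item If $|s-t_n|\le\delta$, then $w^\delta_n(x)\ge\E\,m^\delta_{n-1}(X^{s,x}_{s+h})+hf_n(x)+h\delta$.
\item If $3\eps/\alpha\le\delta\le\delta_0$, then $w^\delta_n\ge H^c_nw^\delta_n+\alpha\delta$ everywhere, and $w^\delta_n\ge H^\chi_nw^\delta_n+\alpha\delta$ on $\{m^\delta_n<w^\delta_n\}$.
\end{enumerate}
\end{lem}

\begin{proof}
With $\Lambda$ chosen below, put
\[
A(t)=2Le^{\Lambda(T-t)},\qquad\Psi(t,y,\zeta)=A(t)\br\zeta+2\alpha\,\psi\Big(t,y,\frac{A(t)\zeta}{\br\zeta}\Big),
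\]
where $2\alpha\|\psi\|\le1$. Define
\[
w^\delta_n(x)=\min_y\Big\{v_n(y)+\delta\,\Psi\Big(t_n,y,\frac{x-y}\delta\Big)\Big\}.
\]
Define $m^\delta_n$ by the same formula, with the lower semicontinuous function $v_n-\eps\ind_{D^\chi_n}$ in place of $v_n$. The functions $\nabla_\zeta\Psi$ and $\Psi-\zeta\cdot\nabla_\zeta\Psi$ are bounded, and $A\ge2L$. This gives (i). Comparison with $y=x$ shows that minimizers for $w^\delta_n(x)$ satisfy $|x-y|\le3\delta$.

\emph{Proof of (ii).} Let $y$ be such a minimizer. Put $Y_r=X^{t_n,y}_{t_n+r}$ and $\zeta_r=(X^{s,x}_{s+r}-Y_r)/\delta$, where both diffusions are driven by the same Brownian increments. Since $|s-t_n|\le\delta$, the drift and the diffusion coefficient of $\zeta_r$ are bounded by $C\br{\zeta_r}$. We can thus fix $\Lambda$ so that the It\^o drift of $A(t_n+r)\br{\zeta_r}$ is at most $-10L$. The derivatives of order $j=1,2$ of $\zeta/\br\zeta$ are $O(\br\zeta^{-j})$. So the drift of the term containing $\psi$ is at most $C\alpha$, which is at most $1$ for small $\alpha$. Use $Y_h$ as a competitor, and then \eqref{epssol}:
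\begin{align*}
\E\,m^\delta_{n-1}(X^{s,x}_{s+h})&\le P_n\big(v_{n-1}-\eps\ind_{D^\chi_{n-1}}\big)(y)+\delta\Psi(t_n,y,\zeta_0)-9L\delta h\\
&\le w^\delta_n(x)-hf_n(y)+\eps h-9L\delta h.
\end{align*}
As $|f_n(x)-f_n(y)|\le3L\delta$, (ii) follows.

\emph{Proof of (iii).} We omit $n$, $t_n$ and the superscript $\delta$, and take $\delta_0\le\kappa/2$. We claim that for every $\kappa$-move from $y$ and every $\zeta$ there is $e\in\R^d$, with $e=0$ in cases (A) and (B), such that, according to the type of the move,
\begin{align}
c(\xi-\delta e)-c(\xi)+\delta\big[\Psi(y+\xi-\delta e,\zeta+e)-\Psi(y,\zeta)\big]&\le-2\alpha\delta,\label{gainI}\\
\chi(\eta+\delta e)-\chi(\eta)+\delta\big[\Psi(y+\eta,\zeta+e)-\Psi(y,\zeta)\big]&\le-2\alpha\delta.\label{gainII}
\end{align}
Let $p=A\zeta/\br\zeta$. If \eqref{drop} holds, take $e=0$. Otherwise we are in case (C) and $|p-q|\ge\gamma/4$. Take $e=e_0(q-p)/|q-p|$, with $e_0=\min(1,\gamma/(8A(0)))$. For small $\delta_0$, the difference of costs is at most $\delta(-q\cdot e+\gamma e_0/16)$. Also $A\br{\zeta+e}-A\br\zeta\le p\cdot e+\gamma e_0/16$. The left side is therefore at most $\delta(-\gamma e_0/8+2\alpha\|\psi\|)$. This proves the claim for small $\alpha$.

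Let $y$ be a minimizer for $w(x)$, let $\zeta=(x-y)/\delta$, and let $\xi\in\cU$. If the step $y\to y+\xi$ of type I has defect greater than $\kappa$, the competitor $y+\xi$ gives
\[
w(x+\xi)-c(\xi)-w(x)\le-\kappa+\delta\le-\alpha\delta.
\]
Otherwise use the competitor $y+\xi-\delta e$, the inequality $v(y+\xi-\delta e)-v(y)\le c(\xi-\delta e)$, and \eqref{gainI}. In both cases the first assertion of (iii) follows.

Finally, suppose $m(x)<w(x)$. Let $y$ now be a minimizer for $m(x)$, and $\zeta=(x-y)/\delta$. Then $y\in D^\chi$ and $v(y)+\delta\Psi(y,\zeta)\le w(x)+\eps$. Choose a step $\eta$ of type II from $y$ with defect at most $2\eps\le\kappa$. The competitor $y+\eta$ and \eqref{gainII} give
\[
w(x+\eta+\delta e)+\chi(\eta+\delta e)\le w(x)+3\eps-2\alpha\delta\le w(x)-\alpha\delta.\qedhere
\]
\end{proof}

\begin{rem}\label{mirror}
Replace $(v,f,g)$ by $(-v,-f,-g)$ and exchange $(\cU,c)$ with $(\cV,\chi)$. This preserves $\eps$-solutions and moves, and changes the sign of slopes. So Lemma \ref{count} holds for the mirrored game with $\psi(t,y,-p)$, and hence so does Lemma \ref{strict}.
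\end{rem}

\begin{proof}[Proof of Theorem \ref{wp}]
Let $u$ and $v$ be $\eps$-solutions, with $v$ regular and $\delta=3\eps/\alpha\le\delta_0$. We claim that
\begin{equation}\label{stab}
\|u_n-v_n\|\le C\eps\qquad(0\le n\le N).
\end{equation}
Take $w,m$ from Lemma \ref{strict}. We have $u_0\le w_0$. Suppose $u\le w$ at level $n-1$. On the set $D^c$ associated with $u$,
\[
u+\eps\le H^cw+2\eps\le w-\eps\le m.
\]
On $\{m<w\}$, we have $u\le H^\chi u\le H^\chi w\le w-3\eps\le m$. Thus $u+\eps\ind_{D^c}\le m$ everywhere. Now \eqref{epssol} and Lemma \ref{strict}(ii) give $u_n\le w_n\le v_n+C\eps$. Remark \ref{mirror} gives the other half of \eqref{stab}.

By \eqref{stab} and Lemma \ref{split}, $\|U^h_n-U^{h/2}_{2n}\|\le C\sqrt h$ for small $h$. Along $h=2^{-j}T$, the functions $U^h$, interpolated linearly in time, therefore converge uniformly. The limit $V$ satisfies \eqref{reg}, $V(T,\cdot)=g$ and $V(t,\cdot)\in\cK_t$. Near a point where $V>H^c_tV$, \eqref{compl} gives $U^h_n\le P_nU^h_{n-1}+hf_n$ for small $h$. This linear scheme is monotone and consistent, so $-\partial_tV-\cL V-f\le0$ there in the viscosity sense \cite{BS}. In the same way the reverse inequality holds where $V<H^\chi_tV$. Thus $V$ is a solution. Uniqueness follows from Lemma \ref{sample} and \eqref{stab} as $h\to0$.
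\end{proof}

\section{Discretization and numerical approximation}\label{S3}

\subsection{The numerical approximation scheme}

Let $\G=\Delta x\,\mathbb Z^d$, and let $\tilde\phi$ be the multilinear interpolant of a function $\phi$ on $\G$. The diffusion is approximated by
\[
\cD_n\phi(x)=\sum_{y\in\G}r_n(x,y)\big(\phi(y)-\phi(x)\big),\qquad r_n\ge0,\quad\sup_x\sum_yr_n(x,y)<\infty.
\]
We require, for a fixed $C_0$ and some $\rho\in[\Delta x,1]$, that smooth functions satisfy
\begin{equation}\label{cons}
\big|\cD_n\phi(x)-\tfrac12\tr\big(\sigma\sigma^*(t_n,x)D^2\phi(x)\big)\big|\le C_0\big(\rho\|D^2\phi\|+\rho^2\|D^4\phi\|\big).
\end{equation}
Taylor's formula verifies this in two standard cases.
\begin{itemize}
\item Suppose $\sigma\sigma^*=\sum_ja_j(t,x)\nu_j\nu_j^*$, with $a_j\ge0$ and finitely many fixed $\nu_j\in\mathbb Z^d$. Centered second differences along the $\nu_j$ give $\rho=\Delta x$. For $d=1$ this is the three-point formula of \cite{EZ}.
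\item For any $\sigma$, with columns $\sigma_j$, take $\rho=\Delta x^{2/3}$ and, as in \cite{DJ},
\[
\cD_n\phi(x)=\frac1{2\rho^2}\sum_j\big[\tilde\phi(x+\rho\sigma_j(t_n,x))-2\phi(x)+\tilde\phi(x-\rho\sigma_j(t_n,x))\big].
\]
\end{itemize}
Let $\cU^h\subset\cU$ and $\cV^h\subset\cV$ be at Hausdorff distance at most $C_0\sqrt\rho$ from $\cU$ and $\cV$. From now on, constants may depend on $C_0$. Given $V^{n-1}$ and $x\in\G$, put $\bar x=x+hb_n(x)$ and
\begin{gather*}
a_0=\tilde V^{n-1}(\bar x)+hf_n(x),\\
a_c=\sup_{\xi\in\cU^h}\big[\tilde V^{n-1}(x+\xi)-c(t_n,\xi)\big],\qquad a_\chi=\inf_{\eta\in\cV^h}\big[\tilde V^{n-1}(x+\eta)+\chi(t_n,\eta)\big].
\end{gather*}
The explicit-impulse scheme \cite[Section 3.3 and Algorithm 1]{EZ} is
\begin{equation}\label{scheme}
V^0=g,\qquad(I-h\cD_n)V^n(x)=\min\{\max[a_0,a_c],a_\chi\}\qquad(x\in\G,\ 1\le n\le N).
\end{equation}

\begin{theo}\label{main}
Under Assumptions \ref{A1} and \ref{A2} and condition \eqref{cons}, there is $C$, independent of $h$, $\Delta x$ and $\rho$, such that
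\[
\max_{0\le n\le N}\ \sup_{x\in\G}|V^n(x)-V(t_n,x)|\le C\big(\sqrt h+\sqrt\rho\big).
\]
In particular, for the three-point scheme in dimension one the error is at most $C(\sqrt h+\sqrt{\Delta x})$.
\end{theo}

\subsection{Monotonicity and stability}

\begin{lem}\label{mono}
On bounded grid functions, $I-h\cD_n$ has an inverse that preserves order and constants. The scheme has a unique bounded solution, and $|V^n|\le B$.
\end{lem}

\begin{proof}
Write $h\cD_n=a(\Pi-I)$, with $a>0$ and $\Pi$ a stochastic matrix. The inverse is $\sum_{j\ge0}a^j(1+a)^{-j-1}\Pi^j$. As the costs are positive, the right side of \eqref{scheme} is bounded by $\|V^{n-1}\|+h\|f\|$.
\end{proof}

\subsection{Consistency in time}

For functions on $\R^{1+d}$, define the space-time semigroup and its resolvent by
\[
Q_r\phi(s,x)=\E\,\phi(s+r,X^{s,x}_{s+r}),\qquad R=\int_0^\infty e^{-u}Q_{hu}\,du.
\]
The operator $R$ is an exact implicit step. On Lipschitz functions it can differ from $Q_h$ by a quantity of order $\sqrt h$. The next lemma shows that $N$ such errors, once propagated, still add up to $O(\sqrt h)$. No ellipticity is needed.

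\begin{lem}\label{smooth}
If $\phi$ is $1$-Lipschitz on $\R^{1+d}$ and $0\le j\le N$, then
\[
\|R^j(R-Q_h)\phi\|\le C\big(h(j+1)^{-1/2}+\sqrt h\,(j+1)^{-3/2}\big).
\]
The sum of these bounds over $0\le j\le N$ is at most $C\sqrt h$.
\end{lem}

\begin{proof}
The space-time process has drift $\beta=(1,b)$, and its diffusion matrix $\Sigma$ is $\sigma$ with a zero row added. By mollification we may assume that $\beta,\Sigma,\phi$ are smooth with bounded derivatives. The constants below depend only on $T$, $d$ and the bounds and Lipschitz constants of $\beta,\Sigma$. Fix $z\in\R^{1+d}$ and let $F(r)=Q_r\phi(z)$. Then
\begin{equation}\label{holder}
|F(r')-F(r)|\le C\big(|r'-r|+|r'-r|^{1/2}\big),
\end{equation}
which settles $j\le2$.

\emph{Step 1: an expansion of $F$.} Let $0<r\le2T$ and $\mu=\sqrt r$. By Brownian scaling $F(r)=\E\,\phi(Y_1)$, where
\[
Y_u=z+\mu^2\int_0^u\beta(Y)\,du'+\mu\int_0^u\Sigma(Y)\,dW,\qquad0\le u\le1.
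\]
Let $Y^{(i)}$ be the derivative of $Y$ when $W_u$ is shifted in the direction $u\,e_i$, where $e_i$ is the $i$th basis vector. The processes $\partial_\mu Y$ and $Y^{(i)}$ both solve a linear equation
\[
J_u=J^0_u+\mu^2\int_0^u\nabla\beta(Y)J\,du'+\mu\int_0^u\nabla\Sigma(Y)J\,dW.
\]
The source $J^0_u$ is $2\mu\int_0^u\beta(Y)\,du'+\int_0^u\Sigma(Y)\,dW$ for the first, and $\mu\int_0^u\Sigma(Y)e_i\,du'$ for the second. Since $Y_u-z=O(\mu)$ in $L^2$, Gronwall's lemma gives, in $L^2$,
\[
\partial_\mu Y_1=\Sigma(z)W_1+O(\mu),\qquad Y^{(i)}_1=\mu\Sigma(z)e_i+O(\mu^2).
\]
Differentiating the Cameron--Martin formula for the functional $\phi(Y_1)W^i_1$ yields
\[
\E\big[\nabla\phi(Y_1)\cdot Y^{(i)}_1\,W^i_1\big]=\E\big[\phi(Y_1)\big((W^i_1)^2-1\big)\big].
\]
Summing over $i$, we find
\[
2rF'(r)=\mu\,\E[\nabla\phi(Y_1)\cdot\partial_\mu Y_1]=G+O(r),\qquad G=\E\big[(\phi(Y_1)-\phi(z))(|W_1|^2-d)\big].
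\]
Here $|G|\le C\mu$ and $|\partial_\mu G|\le C$. So $a(r)=G/(2r)$ satisfies $|F'-a|\le C$, $|a|\le Cr^{-1/2}$ and $|a'|\le Cr^{-3/2}$. It follows that, for $0<r\le T$ and all $r'\ge0$,
\begin{equation}\label{taylor}
|F(r')-F(r)-a(r)(r'-r)|\le C|r'-r|+Cr^{-3/2}|r'-r|^2.
\end{equation}
Indeed, one integrates $F'$ if $|r'-r|\le r/2$, and uses \eqref{holder} and the bound on $a$ otherwise.

\emph{Step 2: averaging.} Let $j\ge3$, and let $\pi_j(u)=u^{j-1}e^{-u}\ind_{\{u>0\}}/(j-1)!$ be the Gamma density. Since $\pi_j=\pi_{j+1}+\pi_{j+1}'$, Taylor's formula gives $\pi_{j+1}(u)-\pi_j(u-1)=\int_0^1\theta\,\pi_{j+1}''(u-\theta)\,d\theta$. Hence
\[
R^j(R-Q_h)\phi(z)=\int_0^1\theta\int_0^\infty\pi_{j+1}''(u)\,F\big(h(u+\theta)\big)\,du\,d\theta.
\]
The kernel
\[
\pi_{j+1}''(u)=\pi_{j-1}(u)\,\frac{(u-j)^2-j}{j(j-1)}
\]
annihilates affine functions. The moment bounds $\int|u-j|^i\pi_{j-1}\,du\le Cj^{i/2}$, $i\le4$, give
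\[
\int(1+|u-j|)^i\,|\pi_{j+1}''(u)|\,du\le Cj^{i/2-1}\qquad(i=1,2).
\]
By \eqref{taylor} with $r=jh$, the double integral is at most $Chj^{-1/2}+Ch^2(jh)^{-3/2}$ in absolute value.
\end{proof}

\subsection{Consistency in space}

Let $\eps$ be small, with $h,\rho\le\eps^2$, and fix $C_1\ge1$. Call a continuous function $F$ on $\R^{1+d}$ \emph{tame} if each $F(s,\cdot)$ is bounded and $F$ is within $C_1\eps$ of a $C_1$-Lipschitz function.

\begin{lem}\label{space}
There are maps $S_n$ from tame functions to bounded smooth functions on $\R^d$ with the following properties, where $C$ may depend on $C_1$.
\begin{enumerate}[(i)]
\item $\|S_nF-F(t_n,\cdot)\|\le C\eps$, and $\|D^jS_nF\|\le C\eps^{1-j}$ for $1\le j\le4$.
\item If $a\in\R$ and $F_1\le F_2+a$ on the ball of radius $5\eps$ about $(t_n,x)$, then $S_nF_1(x)\le S_nF_2(x)+a$.
\item If $F$ and $RF$ are tame, then $(I-h\cD_n)S_nRF(x)\ge S_{n-1}F(\bar x)-Ch\eps$ for $x\in\G$.
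\end{enumerate}
\end{lem}

\begin{proof}
Let $\varphi(z)=(\eps^2+|z|^2)^{1/2}$ and $A_n=2C_1e^{\Lambda'nh}$, with $\Lambda'$ chosen below. Put
\[
J_nF(x)=\min_{z\in\R^{1+d}}\big\{F(z)+A_n\varphi\big(z-(t_n,x)\big)\big\},\qquad S_nF=J_nF*\vartheta_\eps,
\]
where $\vartheta_\eps\ge0$ is a standard mollifier supported in the ball of radius $\eps$. Minimizers lie within $4\eps$ of $(t_n,x)$, and $J_nF$ is $A_n$-Lipschitz and semiconcave. This gives (i) and (ii).

For (iii), fix $x_0\in\G$. Put $\sigma_0=\sigma(t_n,x_0)$, $b_0=b_n(x_0)$ and $J=J_nRF$. Let $x$ be a point with $|x-x_0|\le\eps$ at which $J$ has a second order expansion. Let $z=(s,y)$ be a minimizer for $J(x)$, and $\zeta=z-(t_n,x)$. For $r\ge0$,
\[
J(x+\sigma_0W_r)\le RF(s+r,X^{s,y}_{s+r})+A_n\varphi\big(s+r-t_n,\ X^{s,y}_{s+r}-x-\sigma_0W_r\big),
\]
with equality at $r=0$. Here $X^{s,y}_{s+r}$ is driven by $W_r$. Take expectations and differentiate at $r=0$. The first term on the right has derivative $(RF-F)(z)/h$. For the second, use It\^o's formula together with $|\nabla\varphi|\le1$, $|D^2\varphi|\le1/\varphi$ and $|b(z)-b_0|+|\sigma(z)-\sigma_0|\le C\varphi(\zeta)$. We obtain
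\[
J(x)-\tfrac h2\tr\big(\sigma_0\sigma_0^*D^2J(x)\big)\ge F(z)+A_n\big[\varphi(\zeta)-h(1,b_0)\cdot\nabla\varphi(\zeta)-Ch\varphi(\zeta)\big].
\]
Put $\zeta'=\zeta-h(1,b_0)=z-(t_{n-1},x+hb_0)$. Since $h^2/\eps\le h\eps\le h\varphi(\zeta')$, Taylor's formula shows that the bracket is at least $(1-Ch)\varphi(\zeta')$, with $C$ independent of $\Lambda'$. Choose $\Lambda'$ so that $A_n(1-Ch)\ge A_{n-1}$ for small $h$. Then
\[
J(x)-\tfrac h2\tr\big(\sigma_0\sigma_0^*D^2J(x)\big)\ge J_{n-1}F(x+hb_0).
\]
By Alexandrov's theorem this holds almost everywhere in the ball $|x-x_0|\le\eps$. The singular part of $D^2J$ is nonpositive and the coefficients are constant, so we may convolve with $\vartheta_\eps$ at $x_0$. Finally \eqref{cons} and (i) let us replace the differential operator by $\cD_n$, at a cost $Ch(\rho/\eps+\rho^2/\eps^3)\le Ch\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

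By Theorem \ref{wp} and Lemma \ref{sample}, $v_n=V(t_n,\cdot)$ is a regular $\eps$-solution with $\eps=C(\sqrt h+\sqrt\rho)$, where $C\ge1$. Put $\delta=\Theta\eps$. The large constant $\Theta\ge\max(5,3/\alpha)$ is chosen below, and the constants $C$ in Steps 1 to 3 do not depend on it. As $V^n$ and $V$ are bounded by $B$, we may assume that $\eps$ is small, and in particular that $2\delta\le\delta_0$.

\emph{Step 1: a barrier.} With the functions of Lemma \ref{strict}, put
\[
\hat w_n(s,x)=w_n^{\delta+|s-t_n|}(x),\qquad\hat m_n(s,x)=m_n^{\delta+|s-t_n|}(x).
\]
These are $C$-Lipschitz on $\R^{1+d}$. Since $s+h-t_{n-1}=s-t_n$, Lemma \ref{strict}(ii) gives
\[
\hat w_n\ge Q_h\hat m_{n-1}+hf_n+h\delta.
\]
Define the corrector by $\cE_0=0$ and $\cE_n=R\cE_{n-1}+(R-Q_h)\hat m_{n-1}$. It is continuous, and by Lemma \ref{smooth},
\[
\|\cE_n\|=\Big\|\sum_{j=0}^{n-1}R^j(R-Q_h)\hat m_{n-1-j}\Big\|\le C\sqrt h.
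\]
By construction $R(\hat m_{n-1}+\cE_{n-1})=Q_h\hat m_{n-1}+\cE_n$. So the three arguments of $S_n$ below are tame, with $C_1$ depending only on the data. Set
\[
\Phi_n=S_n(\hat w_n+\cE_n),\qquad\Phi^-_n=S_n(\hat m_n+\cE_n),\qquad Z_n=S_nR(\hat m_{n-1}+\cE_{n-1}).
\]
The three parts of Lemma \ref{space} give, in turn,
\begin{gather}
\|\Phi_n-w^\delta_n\|+\|\Phi^-_n-w^\delta_n\|\le C\eps,\label{b1}\\
\Phi_n\ge Z_n+hf_n+h\delta-Ch\eps,\label{b2}\\
(I-h\cD_n)Z_n(x)\ge\Phi^-_{n-1}(\bar x)-Ch\eps.\label{b3}
\end{gather}

\emph{Step 2: the intervention operators.} Suppose $V^{n-1}\le\Phi_{n-1}$ on $\G$. We claim that at every $x\in\G$,
\begin{equation}\label{key}
\max\{\min[a_0,a_\chi],a_c\}\le\Phi^-_{n-1}(\bar x)+hf_n(x)+Ch\eps.
\end{equation}
Write $w=w^\delta_{n-1}$. By \eqref{b1}, $\tilde V^{n-1}\le w+C\eps$ on $\R^d$, and the right side of \eqref{key} is at least $w(x)-C\eps$. By Lemma \ref{strict}(iii),
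\[
a_c\le H^c_{n-1}w(x)+C\eps\le w(x)-\alpha\delta+C\eps.
\]
So $a_c$ obeys the bound \eqref{key} if $\Theta$ is large. For the other term, consider the ball of radius $5\eps$ about $(t_{n-1},\bar x)$.

Suppose first that $\hat m_{n-1}=\hat w_{n-1}$ on this ball. Then $\Phi_{n-1}(\bar x)=\Phi^-_{n-1}(\bar x)$ by Lemma \ref{space}(ii). Since $x$ is a node, the interpolation weights at $\bar x$ have mean $\bar x$ and variance at most $Ch\Delta x$. The interpolation error of $\Phi_{n-1}$ at $\bar x$ is therefore at most $Ch\Delta x/\eps\le Ch\eps$, and $a_0$ obeys the bound.

Otherwise $\hat m_{n-1}<\hat w_{n-1}$ at some point $(s,y)$ of the ball. Apply Lemma \ref{strict}(iii) at $y$, with the parameter $\delta+|s-t_{n-1}|\in[\delta,\delta+5\eps]$. The Lipschitz continuity in $(\delta,x)$ then gives $H^\chi_{n-1}w(x)\le w(x)-\alpha\delta+C\eps$. Moreover $a_\chi\le H^\chi_{n-1}w(x)+C\eps$, by $[\mathbf H_{c,\chi}]$ and the choice of $\cV^h$. So $a_\chi$ obeys the bound for large $\Theta$. This proves \eqref{key}.

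\emph{Step 3: induction.} The right side of \eqref{scheme} is at most the left side of \eqref{key}. With \eqref{b3}, we get
\begin{equation}\label{resid}
(I-h\cD_n)(V^n-Z_n)\le hf_n+Ch\eps.
\end{equation}
By \eqref{cons} and $h\le\eps^2$, we have $(I-h\cD_n)(f_n*\vartheta_\eps)\ge f_n-C\eps$. Hence $(I-h\cD_n)^{-1}f_n\le f_n+C\eps$. Lemma \ref{mono} and \eqref{b2} now give, for large $\Theta$,
\[
V^n\le Z_n+hf_n+Ch\eps\le\Phi_n-h\delta+Ch\eps\le\Phi_n.
\]
The scheme commutes with the addition of constants, and $g\le\Phi_0+C\eps$. By induction,
\[
V^n\le\Phi_n+C\eps\le V(t_n,\cdot)+C\Theta\eps.
\]

For the lower bound, pass to the mirrored game of Remark \ref{mirror}. The functions $-V^n$ solve its scheme with the right side $\max\{\min[a_0,a_\chi],a_c\}$. This is exactly the expression bounded in \eqref{key}, so the same proof applies. \qed

\subsection{Boundary conditions}

Let $d=1$, and restrict the three-point scheme to $\G\cap[-\ell,\ell]$, where $0<\ell\in\G$. We use the boundary rules of \cite{EZ}: $\cD_n=0$ at $\pm\ell$, interpolants are constant beyond $\pm\ell$, and impulses leaving the interval are discarded. Call the costs \emph{coercive} if they tend to infinity with the length of the impulse, uniformly in $t$.

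\begin{cor}\label{finite}
Under Assumptions \ref{A1} and \ref{A2}, with $d=1$ and coercive costs, this finite scheme satisfies
\[
|V^n(x)-V(t_n,x)|\le C(1+|x|)\big(\sqrt h+\sqrt{\Delta x}+1/\ell\big).
\]
\end{cor}

\begin{proof}
Lemma \ref{mono} still holds. Repeat the last proof with $\eps=C(\sqrt h+\sqrt{\Delta x}+1/\ell)$ small, adding $\beta(x)=(4B+4)\eps\br x$ to $\Phi_n$, $\Phi^-_n$ and $Z_n$. Since $|\beta'|+|\beta''|\le C\eps$, the drift and diffusion steps only produce further errors $O(h\eps)$. It suffices to verify \eqref{resid}.

If $|x|\ge\ell/2$, then $\beta(x)\ge2B+2$. So $(I-h\cD_n)(Z_n+\beta)\ge B+1$ there, including at $\pm\ell$, while $(I-h\cD_n)V^n\le B$. This gives \eqref{resid}.

Let $|x|<\ell/2$, and choose $r$ so that impulses longer than $r$ cost more than $2B+2$. Such impulses contribute at most $-B-2$ to $a_c$. They are also irrelevant to the inequality $H^\chi_{n-1}w(x)\le w(x)-\alpha\delta+C\eps$. Impulses of length at most $r+1$ stay in the interval, since $\ell\ge1/\eps$, and they change $\beta$ by $O(\eps)$. The margin $\alpha\delta$ absorbs this for large $\Theta$, so Step 2 is unchanged.
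\end{proof}

\section{Sharpness and the role of the assumptions}\label{S4}

\subsection{Optimality of the two exponents}

\begin{pro}\label{sharp}
For every $T>0$ there are two one-dimensional games satisfying Assumptions \ref{A1} and \ref{A2}(A), and $c_0>0$, with the following property. For all $h=T/N\le1$ and $1/\Delta x\in\mathbb N$, the three-point scheme has $|V^N(0)-V(0,0)|\ge c_0(\sqrt h+\sqrt{\Delta x})$ in one of the two games.
\end{pro}

\begin{proof}
In both games $\cU=[0,\infty)$, $\cV=\{0\}$, $c(\xi)=3+\min(|\xi-4|,1)$, $\chi=1$ and $f=0$. Then (A) holds with $\gamma=1$.

\emph{The case $\Delta x\le h$.} Take $b=0$, $\sigma(x)=(1-|x|)^+$ and $g(x)=\sigma(x)+4\sigma(x-4)$. If $|y-4|\ge1$, then $g(y)-g(x)\le1$. Otherwise
\[
g(y)-g(x)\le3+\min(|x|,1)-|y-4|\le3+\min(|y-x-4|,1).
\]
Thus $g\in\cK_t$. At each $x\ne0$, either $\sigma$ vanishes or $g$ is affine nearby. At $0$, $g$ has a concave corner and $g(0)=g(4)-c(4)$. Hence $V(t,\cdot)=g$ for all $t$.

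On the grid, $\tilde g=g$ and $(I-h\cD_n)g=g+(h/\Delta x)\ind_{\{0\}}$. Put $r=\sqrt{h/8}$ and $\beta(x)=((r-|x|)^+)^2/(3r)$. We claim that $(I-h\cD_n)\beta\le(h/\Delta x)\ind_{\{0\}}$. This is clear where $\beta=0$. At a node with $0<|x|<r$, we have $\sigma\ge\frac12$, and the second difference quotient of $\beta$ is at least $1/(3r)$. So $h\cD_n\beta\ge r/3\ge\beta$ there. At $0$, the left side is at most $r/3+2h/(3\Delta x)\le h/\Delta x$.

Hence $(I-h\cD_n)(g-\beta)\ge g$. If $V^{n-1}\le g$, the right side of \eqref{scheme} is at most $g$, and so $V^n\le g-\beta$. By induction, $V(0,0)-V^N(0)\ge r/3\ge\sqrt h/9$.

\emph{The case $h\le\Delta x$.} Take $\sigma=0$, $b=\frac12$ and $g(x)=\min(|x-T/2|,1)$. The obstacles play no role, and $V(0,0)=g(T/2)=0$. We have $V^N(0)=\E\min(|S|,1)$, where $S/\Delta x$ is a centered binomial variable with parameters $N$ and $h/(2\Delta x)$. Since $\E S^2\ge T\Delta x/4$ and $\E S^4\le C\Delta x^2$, the Paley--Zygmund inequality bounds $V^N(0)$ below by a multiple of $\sqrt{\Delta x}$.
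\end{proof}

\begin{rem}\label{fail}
Two of our restrictions are needed even for convergence, although \cite{EZ} does not impose them. Take $d=1$, $T=2$, $g=0$, $\cU=[0,\infty)$, $\cU^h=\cU\cap\G$, $\cV=\{0\}$, $c=1$, $\chi=\frac12$ and $h\le\frac12$. Condition (A) holds. A solution of the linear equation with oscillation less than $1$ also solves \eqref{HJBI}.

\emph{Finite grids with bounded costs.} Let $b=0$, $\sigma=1$ and $f=\cos2\pi x$, so that $|V|\le1/(2\pi^2)$. If the endpoint $\ell$ is an integer, the boundary rule gives $V^n(\ell)\ge nh$. Player I can jump to $\ell$ from any node, so $V^n\ge(n-1)h-1$ by induction. Thus $V^N\ge1-h$ everywhere, however large $\ell$ is.

\emph{Linear growth.} On the whole lattice, let $b=x$, $\sigma=0$ and $h=\Delta x=1/j$. Let $E$ be the set of the integers $K_jj^{2j}(1+1/j)^i$, for $j\ge2$ and $0\le i\le2j$. Choose the integers $K_j$ so large that $\sum_{y\in E}1/(y-1)<\frac14$, and put $f=(1-2\operatorname{dist}(x,E))^+$. Then $V(t,x)=\int_0^{T-t}f(xe^s)\,ds$ lies in $[0,\frac14]$. But the discrete characteristic from $K_jj^{2j}$ stays in $E$, so $V^n(K_jj^{2j})\ge nh$. As before, $V^N(0)\ge1-h$.
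\end{rem}

\subsection{Costs without a structural condition}

\begin{pro}\label{average}
Do not assume Assumption \ref{A2}. Let the costs be coercive, let $0<\theta_0<k$, and let Assumption \ref{A1} hold for the costs $(c-\theta,\chi+\theta)$ whenever $|\theta|\le\theta_0$. Each of these games has a solution $V_\theta$ satisfying \eqref{reg}, with a common $L$. Under \eqref{cons}, the corresponding solutions $V^n_\theta$ of \eqref{scheme} satisfy
\[
\max_n\ \sup_{x\in\G}\int_{-\theta_0}^{\theta_0}|V^n_\theta(x)-V_\theta(t_n,x)|\,d\theta\le C\big(\sqrt h+\sqrt\rho\big).
\]
\end{pro}

\begin{proof}
Lemmas \ref{split} and \ref{sample} hold uniformly in $\theta$. By coercivity, the intervention operators are continuous under bounded, locally uniform convergence. So the Arzel\`a--Ascoli theorem replaces \eqref{stab} in the existence proof, and gives $V_\theta$.

Apply the construction of Lemma \ref{strict} to $V_{\theta'}$, with $\psi=0$. Parts (i) and (ii) remain true. The computation for (iii), with $e=0$, gives
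\[
w\ge H^{c-\theta}w+\theta'-\theta\ \text{ everywhere},\qquad w\ge H^{\chi+\theta}w+\theta'-\theta-3\eps\ \text{ on }\{m<w\}.
\]
If $\theta'-\theta\ge\delta+3\eps$, these are the margins used in the proof of Theorem \ref{main}, with $\alpha=1$. That proof and its mirror image give, on the grid,
\[
V_{\theta''}-C\eps\le V^n_\theta\le V_{\theta'}+C\eps\qquad\text{whenever }\theta''+C\eps\le\theta\le\theta'-C\eps.
\]
Letting the mesh tend to zero shows that $V_\theta$ is nondecreasing in $\theta$. Hence $|V^n_\theta-V_\theta|\le V_{\theta+C\eps}-V_{\theta-C\eps}+C\eps$ for $|\theta|\le\theta_0-C\eps$. Integrate in $\theta$, and use $|V_\theta|,|V^n_\theta|\le B$.
\end{proof}

\section{Conclusion}\label{S5}

Under Assumptions \ref{A1} and \ref{A2}, the explicit-impulse scheme on the one-dimensional lattice has worst-case error of exact order $\sqrt h+\sqrt{\Delta x}$, and the order $\frac12$ in time holds in every dimension. For fixed plus proportional costs on $\R^d$, the only case left out is that of identical costs, where \eqref{HJBI} may not determine a single solution. Two questions are not answered here.
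\begin{enumerate}
\item Is the exponent $\frac13$ in $\Delta x$ optimal for the wide stencil with a general matrix $\sigma$?
\item Does a weighted estimate hold for coefficients of linear growth when the costs are coercive? This would include geometric Brownian motion.
\end{enumerate}

\end{document}
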